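# Private Recommender Covariance with Polylogarithmic Error in Every Direction

Claude

*Autonomous unpublished manuscript*

## An Exponential-Time Mechanism for Per-Rating Differential Privacy

## ABSTRACT

We study the release of the weighted item-item covariance matrix of McSherry and Mironov, for $n$ users and $d$ items, under differential privacy for single ratings. Their mechanism adds noise whose spectral norm is of order $\sqrt d/\epsilon$.

For a fixed rating scale, and with each user weighted by the reciprocal of their number of ratings, we give an $\epsilon$-differentially private mechanism ($\epsilon\le1$) that with high probability preserves $\sqrt{v^T\mathrm{Cov}\,v}$ to within $\mathrm{polylog}(nd)/\epsilon^{3/2}$, for all unit vectors $v$ at once. It needs no assumption on rank, coherence, spectral gaps or the number of ratings per user. For fixed $\epsilon$ and $n\gtrsim\sqrt d$, every post-processing of the original release has worst-case error of order at least $d^{1/4}$ in this measure.

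For fixed $\epsilon$ and $n\gtrsim\Lambda^2$, we also determine the optimal spectral error on covariances of norm at most $\Lambda\ge 2/\epsilon$. It is $\sqrt{\min(\Lambda,d)}$, up to factors polylogarithmic in $nd$. Our mechanism takes exponential time, and we do not determine the optimal dependence on $\epsilon$.

**Keywords:** differential privacy, recommender systems, covariance, spectral approximation

## 1. MOTIVATION

A recommender system can be split into a shared model of the items and a prediction step that each user runs alone. McSherry and Mironov [18] used this split to build a differentially private recommender whose shared model is a covariance matrix. Their main theorem (Theorem 5 there) says that, once users are suitably weighted, one rating moves this matrix by a constant. Constant noise in each entry then hides the rating.

Geometric algorithms, however, do not read the matrix one entry at a time. A latent factor is a direction in the space of all items, and the algorithm chooses it after seeing the noise. A $d\times d$ matrix of constant noise has directions of strength $\sqrt d$, so weaker structure can be lost. A community of a thousand users with identical tastes may become invisible in a large enough catalog, although no single rating matters to it.

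Privacy does not force this loss. We show that the polynomial dependence on the size of the catalog can be replaced by a polylogarithmic one.

### 1.1 Contributions

For positive semidefinite matrices $C$ and $C'$, define the metric
$$\mathrm{dev}(C,C')=\max_{\|v\|=1}\Big|\sqrt{v^TCv}-\sqrt{v^TC'v}\Big|.$$
For the following summary, fix the rating scale and give weight $1/c$ to a user with $c$ ratings, as [18] does for pure differential privacy.

Our main result, Theorem 6, releases a synthetic ratings database whose covariance $\widehat C$ satisfies, with high probability,
$$\mathrm{dev}(\widehat C,\mathrm{Cov})\le\eta=\mathrm{polylog}(nd)/\epsilon^{3/2}.$$
The matrix is the one in [18], with its centering and clamping, and the privacy guarantee is pure $\epsilon$-differential privacy for one rating. The table compares the two releases for fixed $\epsilon$. The notation $\tilde O$ hides powers of $\log(nd)$.

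| Error | Entrywise noise [18] | This paper |
|---|---|---|
| dev | $O(d^{1/4})$ | $\tilde O(1)$ |
| Additive term in a $(1\pm\frac12)$ spectral approximation | $O(\sqrt d)$ | $\tilde O(1)$ |
| Spectral norm, when Cov has norm at most $\Lambda$ and $\Lambda\ge1$ | $O(\sqrt d)$ | $\tilde O(\sqrt\Lambda)$ |

Theorem 8 shows that no cleaning of the noisy matrix removes the $d^{1/4}$. Theorem 9 shows that, with enough users, the smaller entry in the last row is optimal up to logarithms, even under approximate privacy.

The main difficulty is that users may rate many items. A random sample of users approximates the covariance well, but their records are too long to select privately. We instead select a sample of *edits* to the records. This leaves a finite difference of the statistic to be estimated, and a finite difference of a polynomial has lower degree. The covariance of [18] is, up to rounding, a cubic polynomial in a suitable encoding, so three levels of recursion reach a public constant. The argument applies to any bounded positive semidefinite statistic of constant degree (Theorem 5).

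These results concern what privacy permits. The mechanism uses exhaustive search, and its logarithmic factors are far too large to help at the scale of the Netflix data.

### 1.2 Related Work

When a whole user is protected, polynomial dependence on $d$ is unavoidable. Dwork et al. [8] analyze Gaussian noise under approximate privacy, and Dong et al. [7] give trace-sensitive Frobenius bounds. For pure privacy, d'Orsi, Novikov and McKelvie [6] determine the optimal error in all Schatten norms. For a sum $C$ of outer products of vectors in the unit ball, their spectral error is $\min(d/\epsilon,\operatorname{tr}C)$.

The guarantee closest in form to ours is that of Blocki et al. [2]. They estimate the variance in a direction fixed in advance, with multiplicative error and a dimension-free additive error. Covering all directions makes the additive error polynomial in $d$. Under entry-level privacy, Hardt and Roth [13] replace the dimension by a coherence parameter, which can be as large as the dimension. Ghazi et al. [11] study query release under per-attribute privacy.

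Graph release corresponds to two ratings per user. There, Eliáš et al. [9] obtain synthetic graphs with nearly linear additive error in polynomial time. To our knowledge, no earlier mechanism has polylogarithmic error in all directions for records of unrestricted length, under either pure or approximate privacy.

We use several established ideas:

- Our selection step is the exponential mechanism [19], scored by distance to a set of databases as in inverse sensitivity mechanisms [1].
- Sampling to show that a short candidate exists is the idea of Blum, Ligett and Roth [3]. Fitzsimons [10] combines sampling with distance penalties. Both bounds grow polynomially in the logarithm of the number of possible records, and here that logarithm is of order $d$.
- Repeated private correction of a public estimate appears in [12].
- Spectral approximation by sampling follows [20], and recursive private preconditioning is due to Kamath et al. [15].

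Chen and Peng [4] count subgraphs in the local model by replacing the private factors of a polynomial with public ones, one at a time. Our recursion on finite differences is related in spirit.

## 2. RECOMMENDATION ALGORITHMS

There is a public list of $n$ users, there are $d$ items, and ratings take one of $K$ values. A user's *record* is their set of ratings, which may be empty. We write $r_{ui}$ for a rating, $e_u\in\{0,1\}^d$ for the indicator of the items that $u$ has rated, and $c_u$ for their number.

**Global effects.** The item averages $\mathrm{MAvg}_i$ are released first, with their own privacy budget, as in [18]. We treat them as public. Let $I_0$ be a public interval, of length $\alpha$, containing every possible residual $r_{ui}-\mathrm{MAvg}_i$. For rated items put
$$\widehat r_{ui}=\mathrm{clamp}_{[-B,B]}\big(r_{ui}-\mathrm{MAvg}_i-\overline r_u\big),$$
and put $\widehat r_{ui}=0$ for the others. In [18] the offset $\overline r_u$ is a damped mean of the user's residuals. We allow any fixed function of the user's record.

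**Covariance.** For a weight function $w\ge0$ with $w(0)=0$, a database $R$ has the statistics
$$\mathrm{Cov}(R)=\sum_u w(c_u)\,\widehat r_u\widehat r_u^T,\qquad \mathrm{Wgt}(R)=\sum_u w(c_u)\,e_ue_u^T .$$
Put $\omega=\max_{1\le c\le d}c\,w(c)$, which we assume positive. The weights $w(c)=1/c$ give $\omega=1$. For Gaussian noise, [18] uses $w(c)=1/\sqrt c$. If $s$ is a public bound on the length of records, setting $w(c)=0$ for $c>s$ then gives $\omega=\sqrt s$.

**Geometric algorithms.** Let $\mathrm{Dat}$ be the $n\times d$ matrix with rows $\sqrt{w(c_u)}\,\widehat r_u^T$. Then $\|\mathrm{Dat}\,v\|=\sqrt{v^T\mathrm{Cov}\,v}$. Singular vectors and least squares fits are defined by optimizing this quantity over $v$, which is why we measure error by dev.

## 3. DIFFERENTIAL PRIVACY

Two databases are *adjacent* if one is obtained from the other by adding a single rating.

DEFINITION 1. *A mechanism $\mathcal M$ is $(\epsilon,\delta)$-differentially private if*
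$$\Pr[\mathcal M(R)\in\mathcal S]\le e^\epsilon\Pr[\mathcal M(R')\in\mathcal S]+\delta$$
*for all adjacent $R,R'$ and all events $\mathcal S$. When $\delta=0$ we call it $\epsilon$-differentially private, or pure.*

Throughout, $\|\cdot\|$ is the Euclidean norm of a vector or the spectral norm of a matrix, and $\preceq$ is the semidefinite order. The only outside result needed for our main theorem is the matrix Bernstein inequality.

THEOREM 1 (Tropp [21]). *Let $W_u$ be finitely many independent symmetric $d\times d$ random matrices with mean zero, $\|W_u\|\le b$ and $\|\sum_u\mathbb E W_u^2\|\le\nu$. Then for $t>0$,*
$$\Pr\Big[\Big\|\sum_uW_u\Big\|\ge t\Big]\le2d\exp\Big(-\frac{t^2/2}{\nu+bt/3}\Big).$$

## 4. ALGORITHM AND ANALYSIS

We first treat an abstract polynomial statistic and return to ratings in Section 4.6.

The algorithm keeps a public estimate that is accurate for *some* database, which we call a witness. Progress is measured by the distance from the true database to the nearest witness. A small sample of the edits between the two represents the error of the estimate. The sample is short enough that privately selecting a substitute for it costs only a fraction of the current distance. We evaluate the effect of the selected edits by a recursive call and add the result to the estimate. The distance then halves, up to an additive term.

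### 4.1 Notation

Fix an integer $k\ge1$ and a nonempty set $V\subseteq\{0,1\}^D$ of valid records. Let $\varphi$ map $\mathbb R^D$ to symmetric $d\times d$ matrices. We assume that each entry of $\varphi$ is a polynomial of total degree at most $k$, and that
$$0\preceq\varphi(z)\preceq I\qquad\text{for all }z\in V.$$
A database is $Z=(z_1,\dots,z_n)\in V^n$, and its statistic is $S(Z)=\sum_u\varphi(z_u)$. The true database is $X$.

Let $\rho(Z,Z')$ be the number of bits in which two databases differ, and let $\rho(X,F)$ be the distance from $X$ to a set $F$. We fix a public ordering of $V^n$, so that every nonempty set has a first element.

For $0<\epsilon\le1$ and a failure probability $0<\beta\le1/2$, put
$$\ell=\Big\lceil\log_2\frac{2ndD}{\beta}\Big\rceil,\qquad \epsilon_0=\frac{\epsilon}{2\ell^{k+1}},\qquad p=\frac{\epsilon_0}{16\cdot5^k\ell},\qquad a=\frac{2(k+2)\ell}{\epsilon_0},$$
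$$\nu=(8/p)^k,\qquad \sigma=10\sqrt{\nu\ell},\qquad \tau=2\ell^k\sigma,\qquad \lambda=5\tau^2 .$$
Note that $\ell\ge2$. The parameter $\epsilon_0$ is the privacy cost of one selection, and $p$ is a sampling rate.

Until Section 4.5, we fix a public matrix $M$ with
$$\lambda I\preceq M\preceq4^\ell\lambda I. \tag{1}$$
We measure symmetric matrices in the norm
$$\|A\|_M=\max_{\|v\|=1}\frac{|v^TAv|}{\sqrt{v^TMv}}.$$

An *edit* is a matrix $E\in\{-1,0,1\}^{n\times D}$, and $|E|$ is its number of nonzero entries. Consider a sequence $\mathbf E=(E_1,\dots,E_i)$ of edits with $0\le i\le k$. User $u$ is *active* if the rows $E_{1,u},\dots,E_{i,u}$ are all nonzero. For the empty sequence, all users are active. The *corners* of $u$ in $Z$ are the points
$$z_u^J=z_u-\sum_{h\in J}E_{h,u},\qquad J\subseteq\{1,\dots,i\}.$$
Define
$$\Phi_{\mathbf E}(Z)=p^{-i}\sum_{u\text{ active}}\sum_J(-1)^{|J|}\varphi(z_u^J),\qquad \Phi^+_{\mathbf E}(Z)=p^{-i}\sum_{u\text{ active}}\sum_J\varphi(z_u^J).$$

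For the empty sequence both equal $S(Z)$. The operation $f(z)\mapsto f(z)-f(z-e)$ lowers the degree of a polynomial, so $\Phi_{\mathbf E}$ has degree at most $k-i$. In particular, **when $i=k$, the matrix $\Phi_{\mathbf E}(Z)$ does not depend on $Z$.**

DEFINITION 2. *A database $Z\in V^n$ is* admissible *for a sequence $\mathbf E$ of length $i$ if every corner of every active user lies in $V$, and $\Phi^+_{\mathbf E}(Z)\preceq4^iM$.*

### 4.2 Sampling the Edits

The change in $\Phi_{\mathbf E}$ between two admissible databases can be represented by one further edit. The size of this edit depends on the distance between the databases, and not on the length of their records.

THEOREM 2. *Let $Z^*$ and $Z^\circ$ be admissible for a sequence $\mathbf E$ of length $i<k$. There is an edit $E$ such that*

1. $|E|\le4p\,\rho(Z^*,Z^\circ)$;
2. $\|\Phi_{\mathbf E}(Z^*)-\Phi_{\mathbf E}(Z^\circ)-\Phi_{(\mathbf E,E)}(Z^*)\|_M\le\sigma$;
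3. *$Z^*$ is admissible for $(\mathbf E,E)$.*

PROOF. Let $U$ be the set of active users with $z^*_u\ne z^\circ_u$. For $u\in U$, draw independent bits $\xi_u$ with mean $p$. Let row $u$ of $E$ be $\xi_u(z_u^*-z_u^\circ)$, and let the rows outside $U$ be zero. By Markov's inequality, item 1 fails with probability at most $1/4$.

Let $A_u$ be the contribution of $u$ to $\Phi_{\mathbf E}(Z^*)-\Phi_{\mathbf E}(Z^\circ)$. Let $P_u$ be its contribution to $\Phi^+_{\mathbf E}(Z^*)+\Phi^+_{\mathbf E}(Z^\circ)$. All sums below are over $U$. Admissibility gives
$$-P_u\preceq A_u\preceq P_u,\qquad \|P_u\|/p\le(2/p)^k,\qquad \sum_uP_u\preceq2\cdot4^iM\preceq4^kM. \tag{2}$$
Users outside $U$ contribute nothing to the difference, so $\sum_uA_u=\Phi_{\mathbf E}(Z^*)-\Phi_{\mathbf E}(Z^\circ)$.

The active users of $(\mathbf E,E)$ are those with $\xi_u=1$. The corners of such a user in $Z^*$ are its old corners in $Z^*$, together with its old corners in $Z^\circ$ taken with the opposite signs. All of them lie in $V$, and
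$$\Phi_{(\mathbf E,E)}(Z^*)=\sum_u\frac{\xi_u}pA_u,\qquad \Phi^+_{(\mathbf E,E)}(Z^*)=\sum_u\frac{\xi_u}pP_u. \tag{3}$$

We bound the sampling error at one scale at a time. Fix $\gamma=2^{-j}/\sqrt\lambda$ with $j\in\{0,\dots,\ell\}$. Put $N=\gamma M+\gamma^{-1}I$, and write $\tilde A=N^{-1/2}AN^{-1/2}$ for any matrix $A$. Then $\|\tilde P_u\|\le\gamma\|P_u\|$ and $\tilde M\preceq\gamma^{-1}I$.

Since $-\tilde P_u\preceq\tilde A_u\preceq\tilde P_u$, we can write $\tilde A_u=\tilde P_u^{1/2}T_u\tilde P_u^{1/2}$ with $T_u$ symmetric and $\|T_u\|\le1$. Hence $\tilde A_u^2\preceq\|\tilde P_u\|\tilde P_u$. By (2) and $\lambda\ge\sigma^2$, the mean-zero matrices $W_u=(\xi_u/p-1)\tilde A_u$ satisfy
$$\|W_u\|\le\gamma(2/p)^k\le\nu/\sigma,\qquad \sum_u\mathbb EW_u^2\preceq\gamma(2/p)^k\sum_u\tilde P_u\preceq\nu I.$$
Theorem 1 with $t=0.4\sigma=4\sqrt{\nu\ell}$ gives $\|\sum_uW_u\|\le0.4\sigma$, except with probability $2de^{-7\ell}$. The same argument applies with $P_u$ in place of $A_u$. Over both families and all $j$, the failure probability is at most $4(\ell+1)de^{-7\ell}<1/2$, because $d\le2^\ell$. Fix an outcome for which item 1 and all these bounds hold.

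Let $v$ be a unit vector and put $\mu=\sqrt{v^TMv}$. By (1), one of the scales has $1\le\gamma\mu<2$. For that scale,
$$v^TNv=\mu\Big(\gamma\mu+\frac1{\gamma\mu}\Big)\le2.5\mu.$$
It follows that
$$\Big\|\sum_u(\xi_u/p-1)A_u\Big\|_M\le\sigma,\qquad \Big\|\sum_u(\xi_u/p-1)P_u\Big\|_M\le\sigma.$$
By (3), the first inequality is item 2. Since $\sigma\mu\le\mu^2$, the second gives $\Phi^+_{(\mathbf E,E)}(Z^*)\preceq(2\cdot4^i+1)M\preceq4^{i+1}M$. This proves item 3. □

The sampling takes place only in this proof. The mechanism never publishes a sample of anyone's ratings.

### 4.3 Private Selection

The following procedure is our only access to $X$. Its input is a public family of sets $H_E\subseteq V^n$, indexed by edits and not all empty.

**Select**

1. Among the edits with $H_E\neq\emptyset$, output $E$ with probability proportional to
$$\exp\big(-\ell|E|-\epsilon_0\,\rho(X,H_E)/2\big).$$

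THEOREM 3. *Replacing $X$ by $X'$ changes the probability of each output of Select by a factor of at most $e^{\epsilon_0\rho(X,X')}$. Except with probability $\beta/(2\ell^{k+1})$, the output satisfies*
$$\rho(X,H_E)\le\min_{E':\,H_{E'}\ne\emptyset}\Big(\rho(X,H_{E'})+\frac{2\ell|E'|}{\epsilon_0}\Big)+a. \tag{4}$$

PROOF. We have $|\rho(X,H)-\rho(X',H)|\le\rho(X,X')$ for every nonempty $H$. So each weight, and the sum of the weights, changes by a factor of at most $e^{\epsilon_0\rho(X,X')/2}$.

Let $m$ be the minimum in (4). Some edit has weight $e^{-\epsilon_0m/2}$. The edits that violate (4) have total weight at most
$$e^{-\epsilon_0(m+a)/2}\sum_Ee^{-\ell|E|}=e^{-\epsilon_0(m+a)/2}(1+2e^{-\ell})^{nD}\le e^{1-\epsilon_0(m+a)/2}.$$
Their probability is therefore at most $e^{1-(k+2)\ell}$. This is at most $\beta/(2\ell^{k+1})$, since $e^{-\ell}\le\beta/2$ and $\ell\le e^{\ell-1}$. □

We call an execution of Select *successful* if (4) holds.

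### 4.4 Lowering the Degree

Define tolerances by $\tau_k=0$ and $\tau_i=\ell(\sigma+\tau_{i+1})$. Then $\tau_0=\sigma(\ell+\dots+\ell^k)\le\tau$.

The next procedure takes a sequence $\mathbf E$ of length $i$ and a nonempty public set $F$ of databases admissible for $\mathbf E$. The true database need not belong to $F$.

**Estimate$(\mathbf E,F)$**

1. Let $Y_0=\Phi_{\mathbf E}(Z)$, where $Z$ is the first element of $F$. If $i=k$, return $Y_0$.
2. For $t=0,\dots,\ell-1$:

   (a) For each edit $E$, let $H_E$ be the set of $Z\in F$ that are admissible for $(\mathbf E,E)$ and satisfy
   $$\|\Phi_{\mathbf E}(Z)-Y_t-\Phi_{(\mathbf E,E)}(Z)\|_M\le t(\sigma+\tau_{i+1})+\sigma.$$

   (b) Choose $E$ by Select.

   (c) Let $Y_{t+1}=Y_t+\mathrm{Estimate}((\mathbf E,E),H_E)$.
3. Return $Y_\ell$.

The procedure pins down the value of $\Phi_{\mathbf E}$ on a subset of $F$ that is not much farther from $X$ than $F$ itself.

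THEOREM 4. *Estimate is always well defined, and its output $Y$ makes the set*
$$F'=\{Z\in F:\|\Phi_{\mathbf E}(Z)-Y\|_M\le\tau_i\}$$
*nonempty. If all executions of Select during the call are successful, then*
$$\rho(X,F')\le5^{k-i}\big(\rho(X,F)+a\big).$$

PROOF. We use downward induction on $i$. For $i=k$ the function $\Phi_{\mathbf E}$ is constant, so $F'=F$.

Let $i<k$, and define the sets of witnesses
$$G_t=\{Z\in F:\|\Phi_{\mathbf E}(Z)-Y_t\|_M\le t(\sigma+\tau_{i+1})\}.$$
Then $G_0\ne\emptyset$ and $G_\ell=F'$. Suppose $G_t\ne\emptyset$. The zero edit leaves no user active, so $H_0\supseteq G_t$ and Select has a candidate. By induction, the recursive call returns a matrix within $\tau_{i+1}$ of $\Phi_{(\mathbf E,E)}$ on a nonempty set $H'\subseteq H_E$. The triangle inequality gives $H'\subseteq G_{t+1}$. This proves the first assertion.

Now assume that all selections are successful. Put $f=\rho(X,F)$ and $q_t=\rho(X,G_t)$. Choose $Z^*\in F$ and $Z^\circ\in G_t$ attaining these distances, and let $E^*$ be the edit that Theorem 2 gives for them. Then $|E^*|\le4p(f+q_t)$. Items 2 and 3 of that theorem, together with $Z^\circ\in G_t$, show that $Z^*\in H_{E^*}$. By (4), the selected edit satisfies
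$$\rho(X,H_E)\le f+\frac{8\ell p}{\epsilon_0}(f+q_t)+a=f+\frac{f+q_t}{2\cdot5^k}+a.$$
The induction hypothesis then gives
$$q_{t+1}\le\rho(X,H')\le5^{k-i-1}\big(\rho(X,H_E)+a\big)\le\frac{q_t}2+2\cdot5^{k-i-1}(f+a).$$
Since $q_0\le nD\le2^\ell$ and $a\ge1$, we conclude that
$$q_\ell\le1+4\cdot5^{k-i-1}(f+a)\le5^{k-i}(f+a).\qquad\square$$

### 4.5 Learning the Scale

So far, errors are measured against the public matrix $M$. We start with a trivial upper bound on $S(X)$ and tighten it using our own estimates.

**Release**

1. Let $M_0=(n+\lambda)I$.
2. For $j=0,\dots,\ell-1$, taking $M=M_j$:

   (a) Let $F=\{Z\in V^n:S(Z)\preceq M_j\}$ and $Y=\mathrm{Estimate}(\emptyset,F)$.

   (b) Let $Z_j$ be the first $Z\in F$ with $\|S(Z)-Y\|_{M_j}\le\tau_0$.

   (c) Let $M_{j+1}=S(Z_j)+M_j/4+\lambda I$.
3. Output $Z_{\ell-1}$.

THEOREM 5. *Under the assumptions of Section 4.1, replacing $X$ by $X'$ changes the probability of each output of Release by a factor of at most $e^{\epsilon\rho(X,X')}$. With probability at least $1-\beta$, the output $Z\in V^n$ satisfies*
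$$\mathrm{dev}\big(S(Z),S(X)\big)\le6\tau=O_k\big(\ell^{(k^2+4k+1)/2}\,\epsilon^{-k/2}\big).$$

PROOF. Every database has $0\preceq S(Z)\preceq nI$. By induction, $\lambda I\preceq M_j\preceq2(n+\lambda)I$ in every execution, so (1) holds. The set $F$ is all of $V^n$ when $j=0$ and contains $Z_{j-1}$ afterwards. By Theorem 4, the procedure is always well defined.

There are $\ell(\ell+\dots+\ell^k)\le2\ell^{k+1}$ executions of Select. The family given to each is determined by the outputs of the earlier ones, and the final output is determined by all of them. Multiplying the ratios in Theorem 3 proves the privacy claim. By a union bound, all executions are successful with probability at least $1-\beta$. Assume that they are.

Suppose $S(X)\preceq M_j$, as holds for $j=0$. Then $X\in F$. Theorem 4 gives a database $Z'$ with $\rho(X,Z')\le5^ka$ and $\|S(Z')-Y\|_{M_j}\le\tau$. At most $5^ka$ users differ between $X$ and $Z'$, and each changes the statistic by at most $1$ in spectral norm. Thus
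$$\|S(Z')-S(X)\|\le5^ka=\frac{k+2}{8p}\le\tau^2.$$
Also $\|S(Z_j)-S(Z')\|_{M_j}\le2\tau$. For every unit vector $v$ we obtain
$$\big|v^T(S(Z_j)-S(X))v\big|\le2\tau\sqrt{v^TM_jv}+\tau^2\le\tfrac14v^TM_jv+\lambda. \tag{5}$$
Hence
$$S(X)\preceq M_{j+1}\preceq S(X)+M_j/2+2\lambda I.$$
By induction, (5) holds in every round, and $M_j\preceq2S(X)+(4\lambda+2^{-j}n)I$. In particular, $M_{\ell-1}\preceq2S(X)+21\tau^2I$.

Put $x=\sqrt{v^TS(X)v}$ and $z=\sqrt{v^TS(Z_{\ell-1})v}$. The first inequality in (5) yields $|z^2-x^2|\le3\tau x+11\tau^2$. On the other hand, $z+x\ge(x+|z-x|)/2$. So $|z-x|>6\tau$ would imply $|z^2-x^2|>3\tau x+18\tau^2$, a contradiction.

Finally, $\tau=20\,\ell^{k+1/2}(8/p)^{k/2}$ and $1/p=32\cdot5^k\ell^{k+2}/\epsilon$, which gives the stated order. □

### 4.6 Covariance Matrix

One new rating changes a user's weight and offset, and with them every entry of the weighted vector. We deal with this by storing the count and the offset in the record, as one extra attribute.

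THEOREM 6 (Main theorem). *In the setting of Section 2, let $0<\epsilon\le1$, $0<\beta\le1/2$ and $L=\log\big(ndK(2+\alpha/B)/\beta\big)$. There is an $\epsilon$-differentially private mechanism, running in exponential time, that maps every database $R$ to a synthetic database $\tilde R$ such that, with probability at least $1-\beta$,*
$$\mathrm{dev}\big(\mathrm{Cov}(\tilde R),\mathrm{Cov}(R)\big)\le B\sqrt\omega\,\eta,\qquad \mathrm{dev}\big(\mathrm{Wgt}(\tilde R),\mathrm{Wgt}(R)\big)\le\sqrt\omega\,\eta .$$
*Here $\eta=O(L^{11}/\epsilon^{3/2})$, with an absolute implied constant.*

PROOF. Widen $I_0$ by $B$ at each end. Projecting $\overline r_u$ onto the widened interval does not change $\widehat r_u$, because from either endpoint outward all ratings are clamped to the same value. Round the projected offset down to a grid $\Gamma$ of spacing $B/n$, with $|\Gamma|\le n(2+\alpha/B)+1$.

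Rounding moves each row of $\mathrm{Dat}$ by at most $B\sqrt\omega/n$. It therefore changes $\|\mathrm{Dat}\,v\|$ by at most $B\sqrt\omega$ for every unit $v$, in both $R$ and $\tilde R$. This is within the claimed error, so we may work with rounded offsets.

Encode a record as $z=(y,\zeta)$. The bit $y_{i,b}$ says that item $i$ has rating $b$. The bit $\zeta_{c,g}$, for $0\le c\le d$ and $g\in\Gamma$, says that the record has $c$ ratings and rounded offset $g$. There are $D=dK+(d+1)|\Gamma|$ bits. Let $V$ be the set of encodings of records. Adding a rating changes one bit of $y$ and at most two bits of $\zeta$.

Define vectors $x_g(y),e(y)\in\mathbb R^d$, both linear in $y$, by
$$x_g(y)_i=\frac1B\sum_by_{i,b}\,\mathrm{clamp}_{[-B,B]}(b-\mathrm{MAvg}_i-g),\qquad e(y)_i=\sum_by_{i,b}.$$
Put
$$\varphi(z)=\sum_{c,g}\zeta_{c,g}\,\frac{w(c)}\omega\begin{pmatrix}x_g(y)x_g(y)^T&0\\0&e(y)e(y)^T\end{pmatrix}.$$
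This is a polynomial of degree at most three. On $V$, exactly one $\zeta_{c,g}$ is nonzero, and both vectors have squared norm at most $c$. Hence $0\preceq\varphi\preceq I$ on $V$. The diagonal blocks of $S$ are $\mathrm{Cov}/(B^2\omega)$, with rounded offsets, and $\mathrm{Wgt}/\omega$.

Apply Theorem 5 with $k=3$, dimension $2d$ and privacy parameter $\epsilon/3$, and decode its output. We have $\ell=O(L)$. Restricting $v$ to either block gives the two bounds. Every step can be carried out by enumerating $V^n$ and the $3^{nD}$ edits. □

The extra attribute is not needed if $\overline r_u=0$, nonempty records have weight $1$, and the domain consists of records with at most $s$ ratings. The statistic is then quadratic, and Theorem 5 gives covariance error $O(B\sqrt s\,L^{13/2}/\epsilon)$.

### 4.7 Using the Covariance Matrix

A single release serves all ranks and all regressions. Write $C=\mathrm{Cov}(R)$, $\widehat C=\mathrm{Cov}(\tilde R)$ and $h=B\sqrt\omega\,\eta$. Let $s_1\ge\dots\ge s_d$ be the square roots of the eigenvalues of $C$, that is, the singular values of $\mathrm{Dat}$.

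THEOREM 7. *Whenever $\mathrm{dev}(\widehat C,C)\le h$, all of the following hold.*

1. *$\|\widehat C-C\|\le2h\sqrt{\|C\|}+h^2$, and for every $0<\gamma\le1$,*
$$(1-\gamma)C-\frac{2h^2}\gamma I\preceq\widehat C\preceq(1+\gamma)C+\frac{2h^2}\gamma I.$$
2. *For every $m<d$, the projection $\Pi$ onto the top $m$ eigenvectors of $\widehat C$ satisfies*
$$\|\mathrm{Dat}\,(I-\Pi)\|\le s_{m+1}+2h.$$
3. *Let $\Theta$ be any nonempty compact set of vectors of norm at most $g$. A minimizer $\hat v$ of $v^T\widehat Cv$ over $\Theta$ satisfies*
$$\|\mathrm{Dat}\,\hat v\|\le\min_{v\in\Theta}\|\mathrm{Dat}\,v\|+2hg.$$

PROOF. For unit $v$ and $x=\sqrt{v^TCv}$, we have $|v^T(\widehat C-C)v|\le2hx+h^2\le\gamma x^2+2h^2/\gamma$. This gives item 1.

By the Courant–Fischer formula, the $(m+1)$st eigenvalue of $\widehat C$ is at most $(s_{m+1}+h)^2$. So every unit $v$ in the kernel of $\Pi$ has $\|\mathrm{Dat}\,v\|\le\sqrt{v^T\widehat Cv}+h\le s_{m+1}+2h$. This gives item 2.

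For item 3, the functions $\sqrt{v^T\widehat Cv}$ and $\|\mathrm{Dat}\,v\|$ differ by at most $hg$ on $\Theta$. □

Without privacy, the best possible value in item 2 is $s_{m+1}$. Item 3 covers the regression of one column of $\mathrm{Dat}$ on others, by fixing one coordinate of $v$ to be $1$. The neighborhood may be chosen after seeing $\widehat C$. These statements concern the fit to $\mathrm{Dat}$, in which unrated items count as zero. They do not bound the error on held-out ratings.

The release of [18] remains more accurate for individual entries. One can have both guarantees by running each mechanism with half the budget and choosing any database whose statistics are within the error bounds of both outputs. With high probability the true database qualifies, so this choice at most doubles each error.

## 5. EVALUATION

We evaluate the mechanism against lower bounds. In this section $B=1$ and $w(c)=1/c$. Ratings run from 1 to 5, every item average is 3, and $\overline r_u$ is the user's mean residual damped towards zero. A record with equally many residuals $+1$ and $-1$, and no others, is then unchanged by centering and clamping.

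### 5.1 Comparison with Entrywise Noise

McSherry and Mironov clean their noisy matrix by shrinkage and low-rank approximation. A standard Fano argument shows that no processing of that matrix can match Theorem 6.

THEOREM 8. *Let $d\ge100$ be even. Suppose each entry of Cov receives independent Laplace noise of scale $b$, or Gaussian noise of standard deviation $b$. Let $m=\lfloor b\sqrt d/8\rfloor$ satisfy $1\le m\le n$. For every estimator $\widehat C\succeq0$ computed from the noisy matrix, there is a database on which $\mathrm{dev}(\widehat C,\mathrm{Cov})\ge\sqrt m/4$ with probability greater than $1/2$.*

PROOF. Consider the vectors $z=(y,-y)$ with $y\in\{\pm1\}^{d/2}$. By Hoeffding's inequality [14], a given $z$ has $|z^Tz'|>d/2$ for at most a $2e^{-d/16}$ fraction of the $z'$. A greedy choice gives a set $\mathcal P$ of at least $e^{d/16}/2$ vectors with $|z^Tz'|\le d/2$ for all distinct pairs.

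For $z\in\mathcal P$, let $m$ users have residuals $z$ and let the other records be empty. The covariance is $C_z=mzz^T/d$. The direction $z/\sqrt d$ shows that $\mathrm{dev}(C_z,C_{z'})\ge\sqrt m/2$. So an estimate with error below $\sqrt m/4$ identifies $z$.

For either noise distribution, a shift by $x$ has Kullback–Leibler divergence at most $x^2/(2b^2)$. The divergence between two of the noisy matrices is thus at most $\|C_z-C_{z'}\|_F^2/(2b^2)\le m^2/b^2\le d/64$. By Fano's inequality [5], a uniformly random $z\in\mathcal P$ is identified with probability at most
$$\frac{d/64+\ln2}{d/16-\ln2}<\frac12.\qquad\square$$

The noise in [18] has $b=\Omega(1/\epsilon)$, so the lower bound is of order $d^{1/4}/\sqrt\epsilon$.

The same databases show why Theorem 6 is specific to per-rating privacy. Suppose a mechanism is $\epsilon$-differentially private for whole users, and take $m=\lfloor d/(32\epsilon)\rfloor\le n$. If it identified each $z$ with probability at least $1/2$, then on the empty database it would give total probability at least $|\mathcal P|e^{-\epsilon m}/2>1$ to disjoint events. Its error in dev must therefore be $\Omega(\sqrt{d/\epsilon})$.

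### 5.2 The Privacy v. Accuracy Tradeoff

The spectral error in Theorem 7 grows like $\sqrt{\|C\|}$. A standard reconstruction argument shows that this growth is necessary until it reaches the level of entrywise noise.

THEOREM 9. *Let $d\ge2$, $0<\epsilon\le1$, $\delta\le\epsilon/500$, $\Lambda\ge2/\epsilon$ and $n\ge\epsilon\Lambda^2$. For every $(\epsilon,\delta)$-differentially private estimator $\widehat C$, there is a database with $\|\mathrm{Cov}\|\le\Lambda$ on which*
$$\mathbb E\|\widehat C-\mathrm{Cov}\|=\Omega\big(\min\{\sqrt{\Lambda/\epsilon},\ \sqrt d/\epsilon\}\big).$$

PROOF. Put $t=\lceil1/\epsilon\rceil$ and $m=\min\{\lfloor\Lambda/t\rfloor,\lfloor d/2\rfloor\}\ge1$. Draw a uniformly random bipartite graph between two disjoint sets of $m$ items. Assign $t$ users to each of the $m^2$ pairs, which needs $tm^2\le\epsilon\Lambda^2$ users. If the pair is an edge, these users give its two items the residuals $+1$ and $-1$. Otherwise their records are empty. Then Cov is $t/2$ times the Laplacian of the graph, so $\|\mathrm{Cov}\|\le tm\le\Lambda$.

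Changing one edge changes $2t\le4/\epsilon$ ratings. Iterating Definition 1, the output distributions before and after the change obey the privacy inequality with factor $e^4$ and additive term $2te^4\delta\le1/2$. The two error probabilities of any test between them therefore sum to at least $e^{-4}/2$.

Guess each edge by rounding its entry of $\widehat C$ to $0$ or $-t/2$. The fraction $f$ of wrong guesses has $\mathbb Ef\ge e^{-4}/4$. A wrong guess means an error of at least $t/4$ in that entry. The spectral norm of an $m\times m$ block is at least its Frobenius norm divided by $\sqrt m$, so
$$\|\widehat C-\mathrm{Cov}\|\ge\frac t4\sqrt{fm}\ge\frac t4f\sqrt m.$$
Taking expectations, some graph has expected error $\Omega(t\sqrt m)$, which is the claimed bound. □

Now fix $\epsilon$. Theorems 6 and 7 with $\beta=1/(2n)$ give expected spectral error $\tilde O(\sqrt\Lambda)$, since the error never exceeds $n$. The Laplace release of [18] gives $O(\sqrt d)$, by the bound of Latała [16] on the expected norm of a matrix with independent centered entries of bounded fourth moment. Under the hypotheses of Theorem 9, the optimal error is therefore $\sqrt{\min(\Lambda,d)}$ up to powers of $\log(nd)$, for pure and approximate privacy alike.

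## 6. CONCLUSIONS AND FUTURE WORK

Under per-rating privacy with fixed $\epsilon$, a fixed rating scale and weights $1/c_u$, the square root of the variance in every direction can be released with polylogarithmic error. The polynomial dependence on the number of items in [18] comes from the choice of mechanism.

Two questions remain open. The first is the dependence on $\epsilon$: our error in dev scales as $\epsilon^{-3/2}$, while Theorem 9 corresponds to $\epsilon^{-1/2}$. Each level of the recursion samples users again, and we do not know whether this is necessary. The second is running time. Efficient versions of the exponential mechanism now exist for several structured problems [17], but our selection step involves nonconvex sets of witnesses, and we have no efficient implementation of it.
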